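\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}

\title{\bf Cautious causal model selection in dense graphs without strong faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cautious estimate of a causal graph should retain every true adjacency and few others. The guarantee of Malinsky (2024) for this task requires a tolerance below the smallest nonzero partial correlation, which can force the sample size to be exponential in the number of variables $p$. We remove this requirement for linear models whose edge weights are slightly random. For every directed acyclic graph, however dense, polynomially many observations suffice to return, with high probability, a skeleton that misses no true edge and has $O(p\log p)$ false ones. We assume a bounded covariance spectrum and variance inflation factors below $9$, but neither sparsity, Gaussianity, nor a minimum signal strength. The procedure selects conditioning sets from noisy copies of the estimated precision matrix and removes edges by a vote among equivalence tests. A lower bound shows that, at polynomial sample sizes, the number of false edges is optimal up to a factor of order $\log^2p$.
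\end{abstract}

\section{Introduction}

When a causal graph is learned in order to guide a later analysis, a missing edge acts as an assumption, and a wrongly missing edge can bias the analysis. Malinsky (2024) therefore argues that structure learning should, in this setting, guard against false edge removals. His e-PC algorithm replaces the independence tests of the PC algorithm (Spirtes et al., 2000) by equivalence tests with a tolerance $\delta$. His Theorem 2 concerns a fixed, faithful Gaussian distribution whose nonzero partial correlations are at least $\delta_0$ in magnitude. It states that if $\delta\le\delta_0$, the estimated skeleton contains the true one with probability tending to one.

The lower bound $\delta_0$ is the strong faithfulness condition, which Uhler et al.\ (2013) showed to be very restrictive. An edge has exponentially many conditioning sets, and a chance cancellation in one of them makes $\delta_0$ tiny. A tolerance small enough for the theorem can then leave e-PC unable to remove anything. This raises the question of whether a procedure can be both cautious and informative on arbitrary graphs, at sample sizes where such cancellations cannot be distinguished from exact zeros.

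We make three contributions. First, we give a rule for removing edges that makes no false removal, with high probability, when the edge weights have bounded densities and collinearity is moderate. It can be combined with any method for proposing a causal order, and it needs polynomially many observations for every graph. Second, we show that if the orders are proposed by penalized least squares, only $O(p\log p)$ false edges survive. Recall is then exactly one, and precision tends to one whenever the average degree grows faster than $\log p$. Third, we show that every cautious procedure must sometimes keep of order $p/\log n$ false edges on average with $n$ observations. In particular, exact recovery over the same class requires exponentially many observations. To our knowledge, no earlier result combines perfect recall, a polynomial sample size and $o(p^2)$ false edges for arbitrary graphs without a signal strength condition.

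\section{Background}

\subsection{Graphs and Linear Models}

Let $\G_0$ be a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$, where $p\ge2$. We write $\sk(\G)$ for the set of adjacent pairs in a graph $\G$ and $|\G|$ for their number. A linear model on $\G_0$ is a system
\[
AX=\epsilon,\qquad \E\epsilon=0,\qquad \E\epsilon\epsilon^\top=I,
\]
in which $A_{jj}>0$, and $A_{ji}=0$ for $i\ne j$ unless $i\to j$. We call $A_{ji}$ the \emph{weight} of the edge $i\to j$. The corresponding regression coefficient is $-A_{ji}/A_{jj}$. The error variances $A_{jj}^{-2}$ are unknown and may differ.

The covariance matrix is $\Sigma$ and the precision matrix is $K=\Sigma^{-1}=A^\top A$. For a DAG $\Hg$, let $\M_\Hg$ be the set of precision matrices of linear models on $\Hg$. For positive definite $M$ and $U\subseteq V$, put $M^U=((M^{-1})_{UU})^{-1}$. With $U=S\cup\{i,j\}$, partial correlations are given by
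\begin{equation}\label{eq:rho}
\rho_{ij.S}=-K^U_{ij}\big/\sqrt{K^U_{ii}K^U_{jj}}.
\end{equation}
From $n$ independent observations we form the second moment matrix $\widehat\Sigma$, its inverse $\widehat K$, and the corresponding $\widehat\rho_{ij.S}$. Matrix norms and distances are Frobenius unless stated otherwise.

\subsection{Existing Guarantees for Recall}

The analysis of e-PC follows that of PC by Kalisch and B\"uhlmann (2007), which also uses strong faithfulness. The reduced PC algorithm weakens this condition on graphs with small local separators (Sondhi and Shojaie, 2019). The sparsest permutation algorithm is uniformly consistent under a strong sparsest Markov representation condition (Raskutti and Uhler, 2018). Penalized likelihood has a screening property under a beta-min condition imposed on every ordering (van de Geer and B\"uhlmann, 2013, Remark 3.2). Other algorithms reduce the number of tests, which is then exponential in the in-degree (Mokhtarian et al., 2021) or in the size of the largest undirected clique of the equivalence class (Franquesa Mon\'es et al., 2026).

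A different route takes the support of $K$, or a power of that graph, as a superset of the skeleton (Loh and B\"uhlmann, 2014; Ng et al., 2021; Jahn et al., 2026). This needs little faithfulness. However, one common child of all other variables already makes that support complete. Finally, Kang et al.\ (2026), building on Chang et al.\ (2026), perturb the tests in PC to obtain confidence regions for the graph without strong faithfulness. Their coverage guarantee is asymptotic.

\section{A Voting Approach to Cautious Edge Removal}

A search over conditioning sets can find chance cancellations as fine as the data it is shown. We therefore show the search a blurred version of the data, and test its proposals at a finer tolerance. Repeating this at several resolutions gives a true edge many chances to be detected.

Using noise to limit what a selection step can learn is an idea from adaptive data analysis (Dwork et al., 2015). Gradu et al.\ (2025) apply it to inference on effects after causal discovery. Voting over randomized fits is familiar from stability selection (Meinshausen and B\"uhlmann, 2010). Here the noise conceals the fine digits of the population weights, and its size changes from one vote to the next.

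The procedure has an even number of rounds $R$, noise levels $h_1>\dots>h_R$, a ratio $\theta\in(0,1)$ and a penalty $\lambda$. If $\widehat\Sigma$ is singular, it returns the complete graph. Otherwise round $r$ has three steps.
\begin{itemize}
\item[1.] Set $Y_r=\widehat K+h_rZ_r$, where $Z_r$ is a fresh standard Gaussian vector in the Euclidean space of symmetric matrices.
\item[2.] Find a DAG $\Hg_r$ that minimizes $h_r^{-2}\dist(Y_r,\M_\Hg)^2+\lambda|\Hg|$, and take a topological order $\pi_r$ of it. Ties are broken by a fixed rule.
\item[3.] For each pair $\{i,j\}$, let $S$ consist of the other vertices that precede the later of $i,j$ in $\pi_r$. Cast a vote to remove the pair if $|\widehat\rho_{ij.S}|\le\theta h_r$.
\end{itemize}
The output $\widehat\G$ is the undirected graph of pairs with fewer than $R/2$ votes. Step 3 uses the unperturbed data. It is an equivalence test of the null hypothesis $|\rho_{ij.S}|\ge\delta_r$, where $\delta_r=2\theta h_r$.

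The procedure retains the guarantee of Malinsky's Theorem 2. Indeed, fix a distribution satisfying his assumptions and fix tuning parameters with $\delta_1\le\delta_0$. The finitely many sample partial correlations are consistent, so with probability tending to one no true edge receives a vote. The results below concern the case where no useful $\delta_0$ exists.

\section{Theoretical Guarantees}

The graph $\G_0$ is fixed and arbitrary. The matrix $A$ is drawn once from an unknown law $\mu$, and the data are sampled given $A$. Probabilities refer to $A$, the data and the injected noise. For numbers $\kappa\ge1$, $\Lambda\ge1$ and $1\le v<9$, we assume:
\begin{itemize}
\item[(B1)] $\mu\le\kappa\nu$ for some probability law $\nu$ on linear models on $\G_0$ under which, given $\diag(A)$, the weights are independent with densities at most $\kappa$.
\item[(B2)] Almost surely, the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, and $\max_j\E(X_j^4\mid A)\le\kappa$.
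\item[(B3)] Almost surely, $\max_j\Sigma_{jj}K_{jj}\le v$.
\end{itemize}

Assumption (B1) is a smoothness condition in the sense of Spielman and Teng (2004), and it demands very little randomness. For example, start from any Gaussian model, faithful or not, with spectrum in $[2/\Lambda,\Lambda/2]$ and $\max_j\Sigma_{jj}K_{jj}\le8$. Add independent uniform noise on $[-p^{-10},p^{-10}]$ to its weights. For large $p$ the assumptions hold with $\kappa=p^{10}$ and $v=8.5$. Some restriction on the weights is unavoidable, because a complete DAG with arbitrarily small weights is indistinguishable from the empty one.

The product $\Sigma_{jj}K_{jj}$ is the variance inflation factor of $X_j$. Thus (B3) says that regressing any variable on all others gives an $R^2$ bounded below $8/9$. This is a property of $\Sigma$ that can be assessed from data.

For an error level $\alpha\in(0,1/4]$, define
\[
q=\frac{p\kappa}{\alpha},\qquad \omega=\frac{(\sqrt v-1)^2}{4}<1,\qquad \gamma=\frac{1-\omega}{10\sqrt\Lambda},
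\]
and use the tuning parameters
\begin{equation}\label{eq:tuning}
\theta=\frac{\gamma}{256\Lambda^{3/2}},\qquad R=2\lceil\log_2(\Lambda q)\rceil,\qquad h_r=q^{-C_1}\theta^{r},\qquad \lambda=30\log q .
\end{equation}
There are constants $C_1,C_2,C_3$, depending only on $\Lambda$ and $v$, for which the next two theorems hold.

\begin{Thm}\label{thm:1}
Assume (B1)--(B3) and $n\ge q^{C_2}$. For every DAG $\G_0$,
\[
\Pp\big(\sk(\G_0)\subseteq\sk(\widehat\G)\big)\ge1-\alpha/2 .
\]
The same holds if Step 2 is replaced by any measurable rule that computes an order $\pi_r$ from $Y_r$.
\end{Thm}

So caution does not depend on the quality of the search. Our main result is that the search in Step 2 also removes almost everything that should be removed.

\begin{Thm}\label{thm:2}
Assume (B1)--(B3) and $n\ge q^{C_2}$. For every DAG $\G_0$, with probability at least $1-\alpha$,
\[
\sk(\G_0)\subseteq\sk(\widehat\G)\qquad\text{and}\qquad|\widehat\G|\le|\G_0|+C_3\,p\log q .
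\]
\end{Thm}

If $\kappa$ and $1/\alpha$ are polynomial in $p$, then so is the sample size, and there are $O(p\log p)$ false edges. No degree or clique size enters either bound. The next result shows that a nearly linear excess is necessary, and that strong faithfulness can fail badly within our class.

\begin{Thm}\label{thm:3}
Let $p$ be sufficiently large. Let $\mathcal C$ be the class of pairs $(\G_0,\mu)$ with Gaussian errors that satisfy (B1)--(B3) for $\kappa=p^5$, $\Lambda=2$ and $v=4$.
\begin{itemize}
\item[(a)] Let $p\le n\le2^{p/4}$. Suppose a possibly randomized estimator $\widetilde\G$ has $\Pp(\sk(\G_0)\subseteq\sk(\widetilde\G))\ge3/4$ throughout $\mathcal C$. Then, for some member of $\mathcal C$,
\[
\E\,|\sk(\widetilde\G)\setminus\sk(\G_0)|\ge\frac{p}{16\log_2n}.
\]
\item[(b)] Some member of $\mathcal C$, whose graph is a complete DAG on $\lfloor p/2\rfloor$ vertices together with isolated vertices, almost surely has an edge $\{i,j\}$ and a set $S$ with $0<|\rho_{ij.S}|\le2^{5-p/2}$.
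\end{itemize}
\end{Thm}

Taking $\alpha=1/p$ in Theorem \ref{thm:2} bounds the expected number of false edges by $O(p\log p)$. At polynomial sample sizes, this is within a factor of order $\log^2p$ of part (a).

Part (b) gives a direct comparison with e-PC. At level $\alpha$, its equivalence test has an empty rejection region unless $\sqrt n\,\operatorname{artanh}(\delta)>\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. In the example of part (b), the requirement $\delta\le\delta_0$ therefore makes e-PC return the complete graph, at any level $\alpha\le1/4$, until $n$ is of order $2^p$. That graph has of order $p^2$ false edges. Theorem \ref{thm:2} applies to the same example with polynomial $n$.

\section{Conclusion}

Aiming for a supergraph changes the sample complexity of structure learning. Under (B1)--(B3), recovering the skeleton exactly takes exponentially many observations in the worst case. Polynomially many suffice to cover it with a nearly linear excess.

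The result has limits. Its probability statement averages over the weights, so its assumptions are an alternative to strong faithfulness and are not implied by it. Like Malinsky's Theorem 2, it concerns adjacencies and not orientations. The exponent $C_2$ is large, and we make no claim about performance at practical sample sizes. Step 2 may take exponential time; a faster heuristic preserves Theorem \ref{thm:1} but not necessarily Theorem \ref{thm:2}. We do not know whether (B3) can be dropped or the logarithmic gap closed.

\section*{Appendix}

Throughout, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and $v$ and may change from line to line. We call $A$ \emph{regular} if it satisfies the spectral bound in (B2) and the bound in (B3). Note that $q\ge8$.

Let $A_k$ be the $k$th column of $A$, and let $\Pi_U$ be the orthogonal projection onto the orthogonal complement of $\{A_k:k\notin U\}$. The Schur complement formula gives
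\begin{equation}\label{eq:proj}
K^U_{ij}=A_i^\top\Pi_UA_j\qquad(i,j\in U).
\end{equation}
For $j\in U$, the $j$th row of $A^{-1}$ lies in the range of $\Pi_U$, because $A^{-1}A=I$.

Our first lemma is a quantitative nonsingularity statement for the partial correlation hypersurfaces studied by Lin et al.\ (2014). Draisma (2018) gives a graphical condition for nonsingularity, whereas ours is a condition on $\Sigma$.

\begin{Lem}\label{lem:slope}
Let $A$ be regular, let $i\to j$ be an edge, and let $i,j\in U$. With the other entries of $A$ fixed, $K^U_{ij}$ is an affine function of $A_{ji}$ with slope at least $\gamma$.
\end{Lem}

\begin{proof}
Neither $\Pi_U$ nor $A_j$ depends on $A_{ji}$. By \eqref{eq:proj} the function is affine with slope $y_j$, where $y=\Pi_UA_j$. Put $d=A_{jj}$ and $g=y_j/d$. Order the vertices topologically, and use subscripts $<$ and $>$ for the coordinates before and after $j$.

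Let $x$ be the $j$th row of $A^{-1}$. Then $x_>=0$, $x_j=1/d$ and $(A_j)_<=0$. Set $a=d\|x_<\|$ and $b=\|(A_j)_>\|/d$. We have
\[
(1+ab)^2\le(1+a^2)(1+b^2)=\Sigma_{jj}K_{jj}\le v,
\]
so $a^2\le8$ and $a^2b^2/4\le\omega$. Since $x$ is in the range of $\Pi_U$, we have $x^\top y=x^\top A_j=1$, and hence $1-g=x_<^\top y_<$. The identity $y^\top(A_j-y)=0$ gives
\[
\|y_<\|^2=d^2g(1-g)+y_>^\top\big((A_j)_>-y_>\big)\le d^2\{g(1-g)+b^2/4\}.
\]
By the Cauchy--Schwarz inequality, $(1-g)^2\le a^2g(1-g)+\omega$. As $\omega<1$, this forces $g>0$. It then gives $1-2g\le8g+\omega$, so $g\ge(1-\omega)/10$. Finally, $d^2\ge1/\Sigma_{jj}\ge1/\Lambda$.
\end{proof}

The constant $9$ is sharp for this lemma. Take $X_1=\epsilon_1$, $X_2=\sqrt2X_1+\epsilon_2$ and $X_3=-X_1+\sqrt2X_2+\epsilon_3$, with a further edge $4\to2$ of weight zero. The largest variance inflation factor is $9$, and the slope for that edge vanishes at $U=\{2,3,4\}$.

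Next we introduce coordinates adapted to an order $\pi$. For an unordered pair $e=\{i,j\}$, allowing $i=j$, set $F_\pi(M)_e=M^U_{ij}$, where $U$ is the shortest initial segment of $\pi$ containing $e$. Write $M=B^\top B$, with $B$ lower triangular in the order $\pi$ and with positive diagonal. Then $M^U=B_{UU}^\top B_{UU}$ for every initial segment $U$. Viewed as a lower triangular matrix, $F_\pi(M)$ is therefore $\diag(B)B$. If $\pi$ is a topological order of $\Hg$, uniqueness of $B$ gives
\begin{equation}\label{eq:model}
\M_\Hg=\{M\succ0:\ F_\pi(M)_e=0\text{ for all pairs $e$ of distinct vertices nonadjacent in }\Hg\}.
\end{equation}

\begin{Lem}\label{lem:coord}
Let $K$ have spectrum in $[1/\Lambda,\Lambda]$. The first two derivatives of $F_\pi$ and of $F_\pi^{-1}$ have operator norm at most $C$ on the balls of radius $c$ about $K$ and $F_\pi(K)$, respectively. At the triangular factor of $K$, the derivative of $B\mapsto B^\top B$ on lower triangular matrices has all singular values in $[c,C]$.
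\end{Lem}

\begin{proof}
On a small ball about $K$, both $B$ and $B^{-1}$ have operator norm at most $C$. Differentiating $M=B^\top B$ gives $B^{-\top}\dot MB^{-1}=W+W^\top$, where $W=\dot BB^{-1}$ is lower triangular. Since $\|W\|\le\|W+W^\top\|\le2\|W\|$, we obtain $c\|\dot B\|\le\|\dot M\|\le C\|\dot B\|$. This proves the last claim and bounds the derivative of $F_\pi=\diag(B)B$.

The inverse map is $\Psi(T)=T^\top\diag(T)^{-1}T$. Near $F_\pi(K)$, the operator norms of $T$ and $\diag(T)^{-1}$ are at most $C$. The product rule and $\|XY\|\le\|X\|_{\rm op}\|Y\|$ then bound $D\Psi$ and $D^2\Psi$. Finally, $D^2F_\pi=-DF_\pi\circ D^2\Psi(DF_\pi,DF_\pi)$.
\end{proof}

The third lemma says that no order contains many independent cancellations. Bounding the volume of nearly unfaithful parameters through polynomial degrees goes back to Uhler et al.\ (2013). We apply the idea to $p$ equations at once.

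Put $\eta=q^{-12}$, and let $O_\pi$ be the set of pairs $e$ of distinct vertices with $|F_\pi(K)_e|\le\eta$. Let $J_\pi$ be the Jacobian of the coordinates $F_\pi(K)_e$, $e\in O_\pi$, with respect to the weights of $\G_0$. By Lemma \ref{lem:coord}, $\|J_\pi\|_{\rm op}\le C$ when $A$ is regular.

\begin{Lem}\label{lem:rank}
With probability at least $1-\alpha/4$, for every order $\pi$, the sum of the singular values of $J_\pi$ is at most $Cp$.
\end{Lem}

\begin{proof}
There are at most $p^2$ singular values, each at most $C$. It suffices to show that fewer than $p$ of them are at least $1/p$. If this fails, the Cauchy--Binet formula shows that the squared $p\times p$ minors of $J_\pi$ sum to at least $p^{-2p}$. There are at most $p^{4p}$ choices of $p$ pairs and $p$ weights, so some minor has magnitude at least $p^{-3p}$.

Fix $\pi$, such a choice, and all remaining entries of $A$. Let $f:\mathbb R^p\to\mathbb R^p$ map the chosen weights to the chosen coordinates of $F_\pi(K)$. By the Schur complement formula, each coordinate of $f$ is a ratio of minors of $A^\top A$, with positive denominator. Thus $f=y$ is a system of $p$ polynomial equations of degree at most $2p$. By B\'ezout's theorem, it has at most $(2p)^p$ solutions with $\det Df\ne0$. The area formula gives
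\[
\operatorname{vol}\{\|f\|_\infty\le\eta,\ |\det Df|\ge p^{-3p}\}\le p^{3p}(2p)^p(2\eta)^p=(4p^4\eta)^p.
\]
Under $\nu$, the conditional density of the chosen weights is at most $\kappa^p$. Sum over the at most $p^{5p}$ orders and choices, and use $\mu\le\kappa\nu$. The failure probability is at most $\kappa(4\kappa p^9\eta)^p\le\kappa q^{-2p}\le\alpha/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
\emph{Removing the sampling error.} Let $\zeta=c\alpha\theta h_R/R$ for a small $c$. By \eqref{eq:tuning}, $\zeta\ge q^{-C}$. By (B2), $\E\|\widehat\Sigma-\Sigma\|^2\le p^2\kappa/n$. Also, $\|\widehat K-K\|\le2\Lambda^2\|\widehat\Sigma-\Sigma\|$ whenever $\|\widehat\Sigma-\Sigma\|\le1/(2\Lambda)$. For $C_2$ large, Markov's inequality therefore gives $\|\widehat K-K\|\le\zeta$ with probability at least $1-\alpha/8$.

Every entry of every $K^U$ is a coordinate of some $F_\pi(K)$. On the event just described, Lemma \ref{lem:coord} and \eqref{eq:rho} thus show that all sample partial correlations have error at most $\theta h_R/2$. The diagonal entries of $K^U$ lie in $[1/\Lambda,\Lambda]$. Consequently, in round $r$,
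\begin{equation}\label{eq:votes}
\begin{aligned}
e\text{ receives a vote}&\ \Longrightarrow\ |F_{\pi_r}(K)_e|\le2\Lambda\theta h_r,\\
e\text{ receives no vote}&\ \Longrightarrow\ |F_{\pi_r}(K)_e|\ge\theta h_r/(2\Lambda).
\end{aligned}
\end{equation}

On the same event, given $A$ and the data, the laws of $(\widehat K+h_rZ_r)_{r\le R}$ and $(K+h_rZ_r)_{r\le R}$ are within total variation distance $R\zeta/h_R\le\alpha/8$. Couple them maximally. Except with probability $\alpha/4$, \eqref{eq:votes} holds and the selected orders agree with those of the \emph{ideal experiment}, in which $Y_r=K+h_rZ_r$ with independent standard Gaussian $Z_r$ that are independent of $A$. From now on we work in the ideal experiment.

\emph{One edge in $R/2$ rounds.} Fix an edge $i\to j$, write $e=\{i,j\}$, and fix rounds $r_1<\dots<r_m$, where $m=R/2$. We bound the probability under $\nu$ that $A$ is regular and
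\begin{equation}\label{eq:miss}
|F_{\pi_{r_k}}(K)_e|\le2\Lambda\theta h_{r_k}\qquad(k=1,\dots,m).
\end{equation}
Condition on all entries of $A$ except $t=A_{ji}$, and write $K(t)$ for the precision matrix. We may assume that some $t$ makes $A$ regular. All such $t$ lie in $I_0=[-\sqrt\Lambda,\sqrt\Lambda]$. For $t\in I_0$, the $j$th row of $A$ has squared norm at most $2\Lambda$, so $\|K'(t)\|\le3\sqrt\Lambda$.

A value $y$ of $Y_{r_k}$ determines the order $\pi_{r_k}$. By Lemma \ref{lem:slope}, the $k$th condition in \eqref{eq:miss} then confines $t$ to an interval $I_k(y)\subseteq I_0$ of length at most
\[
\ell_k=4\Lambda\theta h_{r_k}/\gamma=h_{r_k}/(64\sqrt\Lambda).
\]
Put $\ell_0=2\sqrt\Lambda$. By \eqref{eq:tuning}, $h_{r_k}\le\ell_{k-1}$ for $k=1,\dots,m$. For $k=1,\dots,m+1$, define
\[
Q_k(t)=\prod_{l=k}^m\Pp\big(t\in I_l(Y_{r_l})\mid t\big),\qquad s_k=\sup_I\int_IQ_k(t)\,dt,
\]
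where the supremum is over intervals $I\subseteq I_0$ of length at most $\ell_{k-1}$. Thus $Q_{m+1}=1$ and $s_{m+1}\le\ell_m$.

Let $\varphi_t$ be the density of $Y_{r_k}$ given $t$. For an interval $I$ as in the definition of $s_k$, Fubini's theorem gives
\[
\int_IQ_k(t)\,dt=\int\!\!\int_{I\cap I_k(y)}\varphi_t(y)Q_{k+1}(t)\,dt\,dy\le s_{k+1}\int\sup_{t\in I}\varphi_t(y)\,dy.
\]
The last integral is the normalizing constant of Shtarkov (1987). For a Gaussian location family, $\int|\partial_t\varphi_t(y)|\,dy\le\|K'(t)\|/h_{r_k}$. Hence
\[
\int\sup_{t\in I}\varphi_t(y)\,dy\le1+\int_I\!\int|\partial_t\varphi_t(y)|\,dy\,dt\le1+\frac{3\sqrt\Lambda\,\ell_{k-1}}{h_{r_k}}\le\frac{4\sqrt\Lambda\,\ell_{k-1}}{h_{r_k}}.
\]
Iterating,
\[
s_1\le\ell_m\prod_{k=1}^m\frac{4\sqrt\Lambda\,\ell_{k-1}}{h_{r_k}}=\ell_0\prod_{k=1}^m\frac{4\sqrt\Lambda\,\ell_k}{h_{r_k}}=2\sqrt\Lambda\,16^{-m}.
\]

The rounds are independent given $t$, and $t$ has conditional density at most $\kappa$. The probability under $\nu$ is therefore at most $\kappa s_1$, and under $\mu$ at most $\kappa^2s_1$. There are at most $p^2/2$ edges and $2^R$ sets of rounds. So \eqref{eq:miss} holds for some edge and some $R/2$ rounds with probability at most
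\[
\sqrt\Lambda\,\kappa^2p^2\,2^{-R}\le\alpha^2\le\alpha/4.
\]
Together with \eqref{eq:votes} and the coupling, this proves the theorem. We used only that $\pi_r$ is a function of $Y_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Work in the ideal experiment. Fix a regular $A$ for which the conclusion of Lemma \ref{lem:rank} holds. Fix a round and write $Y=K+hZ$.

\emph{Geometry of the candidates.} A \emph{candidate} is a DAG $\Hg$ with a topological order $\pi$. Let $O$ be its set of nonadjacent pairs, and put
\[
\FP=|\sk(\Hg)\setminus\sk(\G_0)|,\qquad\FN=|\sk(\G_0)\setminus\sk(\Hg)|.
\]
Call the candidate \emph{admissible} if $O\subseteq O_\pi$. This property depends on $A$ and not on $Z$.

Let $L$ consist of the rows of $DF_\pi(K)$ indexed by $O$. By Lemma \ref{lem:coord}, $L$ has full row rank and its singular values lie in $[c,C]$. Let $N$ be the orthogonal projection onto $(\ker L)^\perp$. Let $w$ be the vector in the range of $N$ for which $hLw=F_\pi(K)_O$. For $\G_0$ with a fixed topological order $\pi_0$, denote these objects by $O_0$, $L_0$ and $N_0$; in that case $w=0$.

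We claim that every admissible candidate satisfies
\begin{equation}\label{eq:geom}
\FN\le Cp,\qquad\tr(N_0-N)=\FP-\FN,\qquad\|N_0-N\|^2\le\FP+Cp.
\end{equation}
For the first claim, take the square submatrix of $J_\pi$ whose rows and columns are indexed by the missed edges. Its diagonal entries are at least $\gamma$ by Lemma \ref{lem:slope}. Its trace is at most the sum of the singular values of $J_\pi$. Thus $\gamma\,\FN\le Cp$. The second claim follows from $\tr N=|O|$.

For the third, let $D$ be the derivative of $K$ with respect to the weights of $\G_0$. By Lemma \ref{lem:coord}, $D$ is injective with singular values in $[c,C]$. By \eqref{eq:model}, its range lies in $\ker L_0=\ker N_0$. That kernel has dimension $p+|\G_0|$, so the range has codimension $p$ in it. Summing $\|Nu\|^2$ over an orthonormal basis of $\ker N_0$ that extends one of this range gives
\[
\tr N(I-N_0)\le p+C\|ND\|^2\le p+C\|LD\|^2\le p+C\|J_\pi\|^2\le Cp.
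\]
Here $LD$ is a submatrix of $J_\pi$, and the last step uses Lemma \ref{lem:rank} and $\|J_\pi\|_{\rm op}\le C$. The claim now follows from $\|N_0-N\|^2=\tr(N_0-N)+2\tr N(I-N_0)$.

\emph{Control of the noise.} Let $x_0=\log(36R/\alpha)$, which is at most $C\log q$. To each admissible candidate assign
\[
x=x_0+(p+3\,\FP+3\,\FN)\log p.
\]
At most $p^{p+2\FP+2\FN}$ candidates have given values of $\FP$ and $\FN$. Hence the sum of $e^{-x}$ over admissible candidates is at most $4e^{-x_0}$.

For a symmetric operator $\Gamma$ with $\|\Gamma\|_{\rm op}\le1$, the inequality $-\log(1-y)\le y+y^2$ for $|y|\le1/2$ gives
\[
\log\E\exp\big(\langle Z,\Gamma Z\rangle/4\big)\le\tr\Gamma/4+\|\Gamma\|^2/8.
\]
Apply this with $\Gamma=N_0-N$, and use the Gaussian tail bounds for $\langle w,Z\rangle$ and $\|Z\|$. With probability at least $1-9e^{-x_0}=1-\alpha/(4R)$, we have $\|Z\|\le p+\sqrt{2x_0}$ and, for all admissible candidates,
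\begin{equation}\label{eq:noise}
\begin{aligned}
-2\langle w,Z\rangle&\le2\|w\|\sqrt{2x}\le\|w\|^2/2+4x,\\
\langle Z,(N_0-N)Z\rangle&\le\tr(N_0-N)+\|N_0-N\|^2/2+4x.
\end{aligned}
\end{equation}
Assume that this event holds.

\emph{The selected candidate.} Let $(\Hg,\pi)$ now be the candidate chosen in Step 2. Since $K\in\M_{\G_0}$, comparison with $\G_0$ gives $\dist(Y,\M_\Hg)^2\le h^2(\|Z\|^2+\lambda p^2)$. Therefore
\[
\|Y-K\|+\dist(Y,\M_\Hg)<\tau,\qquad\text{where }\tau=Cq^2h.
\]
For $C_1$ large, $\tau$ is small enough for Lemma \ref{lem:coord} to apply. The distance is then attained at some $M\in\M_\Hg$ with $\|M-K\|\le\tau$. Since $F_\pi(M)_O=0$, we have $\|F_\pi(K)_O\|\le C\tau\le\eta$, again for $C_1$ large. So the selected candidate is admissible.

Taylor's theorem gives $\|F_\pi(K)_O+L(M-K)\|\le C\tau^2$. Thus $\|hw+N(M-K)\|\le C\tau^2$, and
\[
h\|w+NZ\|\le\dist(Y,\M_\Hg)+C\tau^2.
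\]
Next let $K_1=K+h(I-N_0)Z$. Taylor's theorem gives $\|F_{\pi_0}(K_1)_{O_0}\|\le C\tau^2$. Setting these coordinates to zero and applying $F_{\pi_0}^{-1}$ produces a point of $\M_{\G_0}$ within $C\tau^2$ of $K_1$. Hence
\[
\dist(Y,\M_{\G_0})\le h\|N_0Z\|+C\tau^2.
\]
After squaring and dividing by $h^2$, the errors in the last two displays total at most $C\tau^3/h^2\le Cq^6h\le1$ for $C_1$ large. Optimality of $\Hg$ therefore implies
\[
\|w+NZ\|^2+\lambda(\FP-\FN)\le\|N_0Z\|^2+1.
\]
Expand the square, recall that $Nw=w$, and apply \eqref{eq:geom} and \eqref{eq:noise}. This yields
\[
\|w\|^2/2+(\lambda-24\log p-3/2)\,\FP\le Cp\log q.
\]
Since $\lambda=30\log q$, we conclude that $\|w\|^2+\FP\le Cp\log q$.

\emph{Counting false edges.} A pair that is nonadjacent in $\G_0$ is either one of the $\FP$ false edges of $\Hg$ or a member of $O$. Also, $\|F_\pi(K)_O\|\le Ch\|w\|$. So the number of such pairs with $|F_\pi(K)_e|\ge\theta h/(2\Lambda)$ is at most $\FP+C\|w\|^2\le Cp\log q$.

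This bound holds in all rounds except with probability $\alpha/2$, counting the failure probability in Lemma \ref{lem:rank}. The exceptional events in the proof of Theorem \ref{thm:1} add $\alpha/2$. Outside these events, no true edge is removed, and by \eqref{eq:votes} at most $Cp\log q$ nonadjacent pairs go without a vote in each round. A retained pair goes without a vote in more than $R/2$ rounds. Hence at most $2Cp\log q$ nonadjacent pairs are retained.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Constants in this proof are absolute. We identify a law on precision matrices in a DAG model with the law of their triangular factors.

\emph{One block.} Let $b\le p$ be an integer with $\xi:=2^{2-b}\le p^{-3}$. Let $\nu_0$ be the Wishart law of a $b\times b$ matrix $K$ with $p^6$ degrees of freedom and mean $I$. Bartlett's decomposition (Anderson, 2003) shows that, in any order, the triangular factor $B$ in $K=B^\top B$ has independent entries, with those below the diagonal distributed as $N(0,p^{-6})$.

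There are $1/\xi$ subsets $T\subseteq\{3,\dots,b\}$. For each, let $\pi_T$ list $\{3,\dots,b\}\setminus T$ first, then $1$, then $2$, and then $T$. Let $\G_T$ be the complete DAG in this order with $1\to2$ deleted. Let $z_T$ be the entry $B_{21}$ of the factor for $\pi_T$, and let $K_T$ be the precision matrix obtained by replacing that entry with zero. Then $K_T\in\M_{\G_T}$, and $K_T$ is independent of $z_T$.

We have $\E\|K-I\|^2=b(b+1)p^{-6}$ and $\E z_T^2=p^{-6}$. For large $p$, it follows that $\|K_T-I\|\le1/4$ with probability at least $1-1/p$. Let $\mu_T$ be the law of $K_T$ conditional on this event. Define
\[
E_T=\{|z_T|\le\xi,\ \|K_T-I\|\le1/4\}.
\]
By independence, $\nu_0(E_T)\ge cp^3\xi$, and the law of $K_T$ given $E_T$ is $\mu_T$. On $E_T$ we have $\|K-K_T\|\le3\xi$, and the spectra of $K$ and $K_T$ lie in $[1/2,2]$. On $E_T$ we also have
\begin{equation}\label{eq:small}
|K^{U}_{12}|=|B_{22}z_T|\le2\xi\qquad\text{for }U=\{1,\dots,b\}\setminus T.
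\end{equation}

We next bound $\nu_0(E_T\cap E_{T'})$ for $T\ne T'$. By symmetry, assume that there is some $k\in T\setminus T'$. Put $U=\{1,\dots,b\}\setminus T'$. Let $B$ be the factor for $\pi_T$, and condition on all its entries except $x=B_{k1}$ and $y=B_{k2}$. This fixes $z_T$ and the projection $\Pi_U$ formed from $B$.

If $E_T\cap E_{T'}$ is possible for some $(x,y)$, then $(\Pi_U)_{kk}\ge1/(B_{kk}^2\Sigma_{kk})\ge1/4$, because the $k$th row of $B^{-1}$ lies in the range of $\Pi_U$. By \eqref{eq:proj},
\[
K^U_{12}=(\Pi_U)_{kk}(x-x_*)(y-y_*)+u_*,
\]
where $x_*,y_*,u_*$ are fixed by the conditioning. The variables $x$ and $y$ are independent with densities at most $p^3$. So the conditional probability that $|K^U_{12}|\le2\xi$ is at most
\[
\E\min\{1,\,Cp^3\xi/|y-y_*|\}\le Cp^6\xi\log(1/\xi)\le Cp^7\xi.
\]
Since $\nu_0(|z_T|\le\xi)\le p^3\xi$, applying \eqref{eq:small} to $T'$ gives $\nu_0(E_T\cap E_{T'})\le Cp^{10}\xi^2$.

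Let $\bar\mu=\xi\sum_T\nu_0(\,\cdot\mid E_T)$, with density $\psi$ relative to $\nu_0$. The preceding bounds give
\[
\int\psi^2\,d\nu_0=\xi^2\sum_{T,T'}\frac{\nu_0(E_T\cap E_{T'})}{\nu_0(E_T)\nu_0(E_{T'})}\le Cp^4=:\Delta.
\]
By Markov's inequality, $\bar\mu(\psi>10\Delta)\le1/10$. Let $\mu_*$ be $\bar\mu$ conditioned on $\psi\le10\Delta$. Then $\mu_*\le12\Delta\nu_0$. We regard $\mu_*$ as a law for the complete DAG in the order $1,\dots,b$.

On $E_T$, the Gaussian laws with precision matrices $K$ and $K_T$ have Kullback--Leibler divergence at most $C\xi^2$. Consider the law of $n$ observations under $\mu_*$ and under the uniform mixture of the $\mu_T$. By Pinsker's inequality, their total variation distance is at most
\begin{equation}\label{eq:tv}
1/10+C\sqrt n\,\xi.
\end{equation}

\emph{Many blocks.} Form a model from independent disjoint blocks, with at most one drawn from $\mu_*$ and each other drawn from some $\mu_T$. Let the remaining vertices be isolated and standard normal. The resulting law is at most $12\Delta(1-1/p)^{-p}\le p^5$ times a law with independent entries and weight densities at most $p^3$. Its spectrum lies in $[1/2,2]$, so its variance inflation factors are at most $4$ and its fourth moments at most $12$. It therefore belongs to $\mathcal C$.

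For (a), take $b=\lceil3\log_2n\rceil+2$. For large $p$ we have $b\le\min(p,4\log_2n)$ and $\xi\le n^{-3}\le p^{-3}$, and \eqref{eq:tv} is at most $1/5$. Use $\lfloor p/b\rfloor\ge p/(8\log_2n)$ blocks, each with graph $\G_T$ and law $\mu_T$ for an independent uniform $T$.

Fix one block and condition on the sets $T$ of the others. If this block were replaced by the complete DAG with law $\mu_*$, the estimator would retain its pair $\{1,2\}$ with probability at least $3/4$. By \eqref{eq:tv}, it retains the pair with probability at least $1/2$ without the replacement, when the pair is not an edge. Summing over blocks gives at least $p/(16\log_2n)$ false edges in expectation. Some fixed choice of the sets $T$ attains this bound.

For (b), use one block of size $b=\lfloor p/2\rfloor$ with law $\mu_*$. Almost surely, some $E_T$ occurs with $z_T\ne0$. By \eqref{eq:small} and \eqref{eq:rho}, the edge $\{1,2\}$ then has a nonzero partial correlation of magnitude at most $4\xi\le2^{5-p/2}$.
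\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Anderson, T. W. (2003). \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley.
\item Chang, T.-H., Guo, Z. and Malinsky, D. (2026). Post-selection inference for causal effects after causal discovery. arXiv:2405.06763.
\item Draisma, J. (2018). Partial correlation hypersurfaces in Gaussian graphical models. arXiv:1806.00320.
\item Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}.
\item Franquesa Mon\'es, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
\item Gradu, P., Zrnic, T., Wang, Y. and Jordan, M. I. (2025). Valid inference after causal discovery. \emph{Journal of the American Statistical Association}. arXiv:2208.05949.
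\item Jahn, E., Chandrasekaran, V., Eberhardt, F. and Schulman, L. (2026). Causal discovery with false positive error control. arXiv:2611.25376.
\item Kalisch, M. and B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{Journal of Machine Learning Research} 8.
\item Kang, J., Mazumder, A., Lembo, G. C. and Taeb, A. (2026). Interpretable confidence regions for causal discovery. arXiv:2611.17771.
\item Lin, S., Uhler, C., Sturmfels, B. and B\"uhlmann, P. (2014). Hypersurfaces and their singularities in partial correlation testing. \emph{Foundations of Computational Mathematics} 14.
\item Loh, P.-L. and B\"uhlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{Journal of Machine Learning Research} 15.
\item Malinsky, D. (2024). A cautious approach to constraint-based causal model selection. arXiv:2404.18232.
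\item Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \emph{Journal of the Royal Statistical Society, Series B} 72.
\item Mokhtarian, E., Akbari, S., Ghassami, A. and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.
\item Ng, I., Zheng, Y., Zhang, J. and Zhang, K. (2021). Reliable causal discovery with improved exact search and weaker assumptions. \emph{NeurIPS}.
\item Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. \emph{Stat} 7.
\item Shtarkov, Y. M. (1987). Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23.
\item Sondhi, A. and Shojaie, A. (2019). The reduced PC-algorithm: improved causal structure learning in large random networks. \emph{Journal of Machine Learning Research} 20.
\item Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM} 51.
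\item Spirtes, P., Glymour, C. and Scheines, R. (2000). \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press.
\item Uhler, C., Raskutti, G., B\"uhlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics} 41.
\item van de Geer, S. and B\"uhlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. \emph{Annals of Statistics} 41.
\end{list}

\end{document}
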